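# Timely Processing of Dependent Updates on One Processor: Factor Three Is Achievable and Conditionally Optimal for I.I.D. Computation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a publish-subscribe system in which decision processes subscribe to sources and to one another along an arbitrary acyclic graph. A computed update is as old as its oldest input. All processes share one non-preemptive processor, sources are sampled on demand, and computation times are independent with finite variance. The objective is the weighted average age of information (AoI).

When the computation times have a common distribution, we give a closed-form square-root law that determines the minimum AoI within a factor of 3. A lazy policy, computed in polynomial time and blind to all ages, is within this factor of every age-aware policy. Under the Small-Set Expansion Hypothesis, approximating the minimum AoI within any smaller constant is NP-hard, even with unit computation times. For different distributions at different processes, we obtain a factor of 3.24.

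## I. Introduction

An edge server rarely turns sensor data into a decision in one step. Several camera feeds are combined into a list of objects, and that list is combined with radar returns into tracks. The tracks then serve both a collision warning and a traffic forecast. Publish-subscribe middleware makes such systems easy to assemble: each process reads the latest values of its inputs from shared memory and writes back a result.

The middleware does not say which process should run next. One refresh may serve many subscribers, or it may be useless because a single input is stale. A long computation for the forecast delays the collision warning. If computation times are highly variable, it may be best to run nothing for a while.

**Considered Problem:** Ramani, Seskar and Yates [1] analyzed the basic unit of such a system, a decision process (DP) that reads two sources and inherits their *max-age*. They showed that lazy sampling can reduce the AoI [3] of its output, and they posed the problem of finding policies that minimize the AoI of computed updates. We study this problem for an arbitrary network of DPs on a shared processor. How small can the age be, and how close to that value can an efficient scheduler get?

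**Related Work:** The benefit of waiting was identified in [4], [5], and [2] optimizes a single reader that pays for each read. For independent streams sharing a server, square-root lower bounds and constant-factor policies are well established [6]–[9]. In those models, serving a stream refreshes it regardless of the other streams.

Dependence between updates has been studied for cameras that observe a common scene [10] and for sources that carry information about each other [11]. Approximation algorithms are known for a finite batch of messages [12] and for periodic gossip [13]. Work on real-time systems bounds the worst-case data age of task chains with prescribed periods [14], [15]. We know of no earlier constant-factor guarantee for average age on general max-age computation graphs.

We borrow several tools:

- Sidney's decomposition [16], [17] and the completion-time bounds of [18], [19];
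- nested power-of-two periods [20], [21] and their randomized rounding [22];
- rate-monotonic priorities [23] and random $\alpha$-points [24];
- Manurangsi's hardness reduction [28], which builds on [25]–[27]. We iterate it to obtain a layered gap of the kind hypothesized by Bazzi and Norouzi-Fard [29].

## II. System Overview

### A. Computing decision updates

The system is a directed acyclic graph on a set $V$ of $n$ vertices. An edge $u\to v$ means that $v$ subscribes to $u$. Vertices without parents are sources, and the others are DPs. The memory holds one update for each vertex $v$, with timestamp $s_v(t)$ and age $z_v(t)=t-s_v(t)$. Initially $s_v(0)=0$.

The processor runs one job at a time, to completion. A source job started at time $t$ takes a sample with timestamp $t$. A job of a DP $v$ started at $t$ reads its parents and takes the timestamp $\min_{u\to v}s_u(t)$. The result is published when the job ends. Timestamps are therefore nondecreasing in time, and

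$$z_u(t)\le z_v(t)\quad\text{for every edge }u\to v. \tag{1}$$

A job of $v$ takes a time distributed as $T_v>0$, independent of the history before it starts. We assume finite second moments and write

$$p_v=\mathrm E[T_v],\qquad r_v=\frac{\mathrm E[T_v^2]}{2\,\mathrm E[T_v]}.$$

Let $r_{\min}$ and $r_{\max}$ be the extreme values of $r_v$. They coincide when the $T_v$ have a common distribution.

*Remark 1:* A common distribution does not force equal workloads, since a computation with $k$ steps can be represented by a path of $k$ vertices.

### B. Policies and average age

Whenever the processor is free, a policy may start any job or wait. It may use the entire past and may randomize. Given weights $w_v\ge0$ that sum to one, define

$$\Delta(\pi)=\limsup_{t\to\infty}\frac1t\,\mathrm E\int_0^t\sum_v w_vz_v(y)\,dy,\qquad \Delta^*=\inf_\pi\Delta(\pi).$$

We assume that every vertex has positive weight or has a descendant with positive weight. Other vertices can be deleted.

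We also use a forward view of age, as in [15]. Let $D_v(\sigma)=\inf\{t:s_v(t)\ge\sigma\}-\sigma$ be the time until $v$ reflects the state of the world at time $\sigma$. Measuring the set $\{(\sigma,y):s_v(y)<\sigma\le y\le t\}$ in two ways gives

$$\int_0^tz_v(y)\,dy=\int_0^t\min\{D_v(\sigma),\,t-\sigma\}\,d\sigma. \tag{2}$$

### C. Paper Overview and Contributions

Section III derives a closed-form lower bound $\Lambda$ on $\Delta^*$. Section IV constructs age-blind policies with

$$\Delta\le3\Lambda+r_{\max}-r_{\min}\qquad\text{and}\qquad\Delta\le3.24\,\Delta^*.$$

It also covers the uncontrolled publishers of [1], at a cost of one more unit in the factor. Section V shows that, under the Small-Set Expansion Hypothesis, approximation within $3-\varepsilon$ is NP-hard. Under that hypothesis, the approximation threshold for identically distributed computation times is thus exactly 3. Section VI evaluates the bounds.

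In our algorithms, arithmetic on real numbers, including square roots and logarithms, has unit cost.

## III. Age under Arbitrary Policies

Call a set of vertices *closed* if it contains the parents of its members. Let $B_1$ be the largest nonempty closed set of maximum density $w(B_1)/p(B_1)$. Remove it and repeat to obtain blocks $B_1,\dots,B_m$. This is Sidney's decomposition [16], which is computable in polynomial time [17].

Write $b(v)$ for the block containing $v$, and set

$$\bar w_b=w(B_b),\quad \bar p_b=p(B_b),\quad d_b=\bar w_b/\bar p_b,\quad g_b=\sqrt{\bar w_b\bar p_b}.$$

Then $d_1\ge\dots\ge d_m>0$, and $b(u)\le b(v)$ on every edge $u\to v$. Define

$$S=\Big(\sum_bg_b\Big)^2,\qquad C=\frac12\sum_{a,b}\bar p_a\bar p_b\min(d_a,d_b)=\frac12\sum_bg_b^2+\sum_{a<b}\bar p_a\bar w_b,$$

$$\Lambda=\max\Big\{\frac S2,\ \frac{C+\sqrt{C^2+2r_{\min}S}}2\Big\}. \tag{3}$$

A vector $h$ indexed by vertices is *monotone* if $h_u\le h_v$ on every edge $u\to v$.

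**Lemma 1.** *If $h$ is monotone, then $\sum_{v\in B_b}w_vh_v\ge d_b\sum_{v\in B_b}p_vh_v$ for every $b$.*

*Proof.* The set $X=\{v\in B_b:h_v\le x\}$ is closed once the earlier blocks are removed, so $w(X)\le d_bp(X)$. The measures $w$ and $d_bp$ have equal total mass on $B_b$. Integrating over $x$ gives the claim. ∎

**Lemma 2.** *For every policy with $\Delta(\pi)<\infty$, there are a positive monotone vector $A$ and rates $f_v\ge1/(2A_v)$ such that*

$$\sum_vp_vf_v\le1,\qquad C+\sum_vp_vr_vf_v\le\sum_vw_vA_v\le\Delta(\pi).$$

*If the policy never waits, then $\sum_vp_vf_v=1$.*

The proof appears in Appendix A. Here $A_v$ is the average age of $v$ and $f_v$ is the rate at which it runs. The term $\sum_vp_vr_vf_v$ is the mean remaining time of the job in progress, and $C$ accounts for the work that must follow it.

Let $\Lambda^*$ be the value of the convex program

$$\min_A\ \max\Big\{\sum_vw_vA_v,\ C+\sum_v\frac{p_vr_v}{2A_v}\Big\}\quad\text{over monotone }A>0\text{ with }\sum_v\frac{p_v}{2A_v}\le1. \tag{4}$$

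**Theorem 1.** $\Lambda\le\Lambda^*\le\Delta^*$.

*Proof.* Lemma 2 gives the second inequality. For the first, let $A$ be feasible with objective value $x$, and put $U=\sum_vp_v/(2A_v)\le1$. By Lemma 1 and Cauchy–Schwarz,

$$x\ge\sum_vd_{b(v)}p_vA_v\ge\frac{S}{2U}.$$

Hence $x\ge S/2$ and $x\ge C+r_{\min}U\ge C+r_{\min}S/(2x)$. Solving the quadratic inequality gives $x\ge\Lambda$. ∎

## IV. Age of Decision Updates under Lazy Timetables

### A. The policy

A *period assignment* consists of block periods $P_1\le\dots\le P_m$ and a monotone vector of vertex periods $Y_v\ge P_{b(v)}$. The ratio of any two periods must be a power of two, and we require $\sum_b\bar p_b/P_b\le1$.

The assignment defines a fictitious preemptive schedule, the *timetable*. At each multiple of $P_b$, block $b$ releases a *pass*. A pass consists of one job of length $p_v$ for each $v\in B_b$, in topological order. Blocks with lower index have preemptive priority. Afterwards, each job of $v$ whose pass was not released at a multiple of $Y_v$ is replaced by idle time.

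Each remaining job receives a *mark*, drawn independently and uniformly from the times at which the timetable serves it. The *lazy timetable policy* scans the timetable from left to right:

- On an idle interval, it waits for the length of that interval.
- At a mark, it runs the corresponding real job to completion.
- It passes over everything else in zero time.

The timetable can be generated as it is scanned. The policy never consults a timestamp.

**Lemma 3.** *Let $R_b=P_b\sum_{a\le b}\bar p_a/P_a$. The lazy timetable policy satisfies*

$$\Delta\le\frac12\sum_vw_vY_v+\sum_b\bar w_bR_b+\sum_v\frac{p_vr_v}{Y_v}. \tag{5}$$

*Proof.* We first show that a pass of block $b$ ends within $R_b\le P_b$ of its release. Use induction on $b$ and on the release time $kP_b$. Since the periods divide one another, all passes of blocks $a\le b$ released before $kP_b$ have ended by then. These blocks release total work $R_b$ during $[kP_b,(k+1)P_b)$ and have priority over all others. This proves the claim.

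For a timetable interval $I$, let $\ell(I)$ be the real time spent scanning it, and let $\phi_j(I)$ be the fraction of job $j$ that lies in $I$. Job $j$ contributes its real duration to $\ell(I)$ with probability $\phi_j(I)$. Different jobs contribute independently, and no job contributes to two disjoint intervals. Thus, for disjoint $I$ and $I'$,

$$\mathrm E\,\ell(I)=|I|,\qquad \mathrm E[\ell(I)\ell(I')]\le|I||I'|,\qquad \mathrm E[\ell(I)^2]\le|I|^2+2\sum_jp_jr_j\phi_j(I). \tag{6}$$

Fix $v$. Put $I_k=[(k-1)Y_v,kY_v)$, $I_k'=[kY_v,kY_v+R_{b(v)})$ and $t_k=\ell([0,kY_v))$. At timetable time $kY_v$, vertex $v$ and all its ancestors release jobs that are not replaced by idle time. These jobs lie in $I'_k$ in topological order, and so do their marks. Hence $s_v\ge t_k$ by real time $t_k+\ell(I_k')$, which gives

$$\int_{t_{k-1}}^{t_k}D_v(\sigma)\,d\sigma\le\tfrac12\ell(I_k)^2+\ell(I_k)\ell(I_k'). \tag{7}$$

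The timetable repeats in frames of length $Y_{\max}=\max_uY_u$. The real durations of the frames are i.i.d. with mean $Y_{\max}$. The sum of the right side of (7) over a frame is independent of earlier frames. By (6), its mean is at most

$$Y_{\max}\Big(\frac{Y_v}2+R_{b(v)}+\sum_u\frac{p_ur_u}{Y_u}\Big).$$

Sum over the frames that start by real time $t$. Equation (2), Wald's identity and the elementary renewal theorem bound the average age of $v$ by the expression in parentheses. Weighting by $w_v$ gives (5). ∎

### B. Choosing the periods

**Theorem 2.** *For every graph and all computation times with finite second moments, period assignments with the following guarantees can be computed in polynomial time from the graph and $(w_v,p_v,r_v)$.*

*(a) One assignment gives $\Delta\le3\Lambda+r_{\max}-r_{\min}$. In particular, for identically distributed computation times,*

$$\Lambda\le\Delta^*\le\Delta\le3\Lambda.$$

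*(b) Another gives $\Delta\le3.24\,\Lambda^*\le3.24\,\Delta^*$.*

Both parts start from the square-root periods $Q_b=\sqrt{S/d_b}$, which satisfy

$$\bar w_bQ_b=g_b\sqrt S,\qquad \bar p_b/Q_b=g_b/\sqrt S,\qquad \sum_b\bar p_b/Q_b=1. \tag{8}$$

Rounding to powers of two can cost about 6%. Part (a) recovers this loss by first moving the periods toward a median. This helps because slow blocks wait for fast ones, so (5) penalizes long periods more than the square-root rule anticipates.

*Proof.* Let $\theta$ be uniform on $[0,1)$, and put $\langle x\rangle=2^{\lfloor\log_2x+\theta\rfloor}$. If $\log_2(x/x')$ has fractional part $y$, then

$$\mathrm E\frac{\langle x\rangle}{\langle x'\rangle}=(1+y)2^{-y}\frac x{x'}\le\kappa\frac x{x'},\qquad \kappa=\frac2{e\ln2}<1.0615. \tag{9}$$

We bound the mean of (5) over $\theta$. Only $O(n)$ different roundings occur, so the best one can be found by enumeration.

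*(a)* Put $U=S/(2\Lambda)$. By (3), $U\le1$ and $C+r_{\min}U\le\Lambda$.

Let $c$ be a median block for the masses $g_b$. Then $G_-=\sum_{b<c}g_b$ and $G_+=\sum_{b>c}g_b$ satisfy $|G_--G_+|\le g_c$. Define

$$\tilde Q_b=\begin{cases}\min(\sqrt2\,Q_b,\ Q_c),&b\le c,\\ \max(Q_b/\sqrt2,\ Q_c),&b\ge c.\end{cases}$$

Take $P_b=\lambda\langle\tilde Q_b\rangle$, with $\lambda$ chosen so that $\sum_b\bar p_b/P_b=U$, and take $Y_v=P_{b(v)}$. With $\xi_b=P_b/Q_b$, equations (5) and (8) give

$$\Delta\le\frac{K_1}{2U}+K_2+r_{\max}U,\qquad K_1=\sum_{a,b}g_ag_b\frac{\xi_b}{\xi_a},\quad K_2=\sum_{a\le b}g_ag_b\frac{\xi_b}{\xi_a}. \tag{10}$$

For $a<b$, the number $t_{ab}=(\tilde Q_b/Q_b)/(\tilde Q_a/Q_a)$ lies in $[1/2,1]$. By (9), $\mathrm E[\xi_b/\xi_a]\le\kappa t_{ab}$ and $\mathrm E[\xi_a/\xi_b]\le\kappa/t_{ab}$. In particular, $\mathrm EK_1\le2S$.

Put $\psi(t)=3t/2+1/(2t)$. Since $\bar p_a\bar w_b=g_ag_bQ_a/Q_b$ and the diagonal terms cancel,

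$$\mathrm E\Big[\frac{K_1}2+K_2\Big]-S-C\le\sum_{a<b}g_ag_b\Big[\kappa\psi(t_{ab})-2-\frac{Q_a}{Q_b}\Big]. \tag{11}$$

We have $\psi\le2$ on $[1/2,1]$, so every bracket is at most $2\kappa-2<0.123$.

Call a pair $a<b$ *straddling* if $a\le c\le b$. Such a pair has $t_{ab}\le1/\sqrt2$ or $Q_a/Q_b\ge1/\sqrt2$. In the first case, convexity gives $\psi(t_{ab})\le5/(2\sqrt2)$, so $\kappa\psi(t_{ab})<1.877$. In both cases the bracket is below $-0.123$.

The straddling pairs have total mass $G_-G_++g_c(G_-+G_+)$. The other pairs have mass at most

$$\tfrac12(G_-^2+G_+^2)=G_-G_++\tfrac12(G_--G_+)^2\le G_-G_++g_c(G_-+G_+).$$

The right side of (11) is therefore nonpositive. The mean of the bound in (10) is then at most

$$S+C+\Big(\frac1U-1\Big)S+r_{\max}U=2\Lambda+C+r_{\max}U\le3\Lambda+r_{\max}-r_{\min}.$$

*(b)* Let $A$ solve (4), and put $Z_v=\max(Q_{b(v)},2A_v)$. Take

$$\lambda=\sum_a\frac{\bar p_a}{\langle Q_a\rangle},\qquad P_b=\lambda\langle Q_b\rangle,\qquad Y_v=\lambda\langle Z_v\rangle.$$

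This is a period assignment. Jensen's inequality and (8) give $1/\lambda\le\sum_a\bar p_a\langle Q_a\rangle/Q_a^2$. Hence (9) yields

$$\mathrm EY_v\le\kappa Z_v,\qquad \mathrm E\frac1{Y_v}\le\frac\kappa{Z_v}\le\frac{\kappa}{2A_v},\qquad \mathrm E\sum_b\bar w_bR_b\le\kappa\sum_{a\le b}g_ag_b\le\kappa\Big(\frac S2+C\Big).$$

Put $\rho_v=2A_v/Q_{b(v)}$ and $\mu_v=w_vQ_{b(v)}/S$, so that $\sum_v\mu_v=1$. The mean of (5) is at most

$$\kappa\Big[\frac S2\sum_v\mu_v\big(\max(1,\rho_v)+1\big)+\Lambda^*\Big]. \tag{12}$$

We have $\sum_v\mu_v\rho_v\le2\Lambda^*/S$. Lemma 1, applied to $h_v=-1/A_v$, gives

$$\sum_v\frac{\mu_v}{\rho_v}=\sum_v\frac{w_v}{2A_vd_{b(v)}}\le\sum_v\frac{p_v}{2A_v}\le1.$$

The inequalities $\rho+3/(2\rho)\ge\sqrt6$ and $2\rho+3/(2\rho)\ge\sqrt{12}$ imply

$$\max(1,\rho)+1\le2\rho+\tfrac32(1/\rho-1)+0.051.$$

Since $S/2\le\Lambda^*$, expression (12) is at most $3.051\kappa\Lambda^*<3.239\Lambda^*$. The remaining slack allows (4) to be solved approximately. ∎

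### C. Uncontrolled publishers

In [1], sources publish on their own. To cover this case, let source $i$ copy an external memory whose age is $x_i(t)\ge0$, with $t-x_i(t)$ nondecreasing. Assume that the $x_i$ are jointly stationary, have finite means, and are independent of the computation times. Initial contents are computed from reads at time 0.

**Corollary 1.** *In this model, the policy of Theorem 2(a) is within a factor 4 of optimal for identically distributed computation times. The policy of Theorem 2(b) is within 4.24 in general. Both bounds hold against policies that know the entire paths of the $x_i$.*

*Proof.* Let $\hat x_v$ be the maximum of $x_i$ over the sources on which $v$ depends, and put $X=\sum_vw_v\mathrm E\hat x_v$. Keep $s_v$ and $z_v$ as in Section II. The update held by $v$ at time $t$ derives from external reads made during $[s_v(t),t]$. Its true age therefore lies between

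$$\max\{z_v(t),\hat x_v(t)\}\qquad\text{and}\qquad z_v(t)+\hat x_v(s_v(t)).$$

For $z_v$, knowledge of the $x_i$ is only a source of randomization. Thus every policy costs at least $\max(\Delta^*,X)$. Under a timetable policy, $s_v(t)$ is independent of the $x_i$, so by stationarity its cost is at most $\Delta+X$. ∎

The last step is the separation argument of [1].

## V. The Factor Three Is Conditionally Optimal

In a regular graph, with loops and parallel edges allowed, the *expansion* of a set is the probability that one random-walk step from a uniform vertex of the set leaves it.

**Small-Set Expansion Hypothesis (SSEH)** [25]. For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish regular graphs in which some set containing a $\delta$ fraction of the vertices has expansion at most $\eta$ from those in which every such set has expansion at least $1-\eta$.

**Theorem 3.** *Assume SSEH. For every $\varepsilon>0$, it is NP-hard to approximate $\Delta^*$ within a factor $3-\varepsilon$, even when $T_v=1$ for all $v$.*

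Fix an integer $q\ge3$. A *layered graph* has $q$ layers of $N$ vertices each, where $q$ divides $N$. Edges go from each layer to the next. We call it

- *split* if it has $q$ disjoint closed sets, each with at most $2N$ vertices, that together contain all but at most $N/q$ vertices of the last layer;
- *mixing* if any $N/q$ vertices of one layer and any $N/q$ vertices of the next are joined by an edge.

**Lemma 4.** *Under SSEH, for each fixed $q$, it is NP-hard to distinguish split graphs from mixing graphs.*

The proof appears in Appendix B. The next lemma converts this gap into a gap in age. In a mixing graph, fresh data needs almost $n$ jobs to reach the last layer. The main point is that no form of pipelining avoids a further average delay of almost $n/2$.

**Lemma 5.** *Give a layered graph unit computation times and weight $1/N$ on each vertex of its last layer. If it is split, then $\Delta^*\le(\frac12+\frac3q)n$. If it is mixing, then $\Delta^*\ge\frac32(1-\frac2q)^3n$.*

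*Proof.* In a split graph, run the closed sets one after another and then the remaining vertices, each group in topological order. Repeat this cycle. Every vertex publishes once per $n$ time units. Its age at publication is at most $2N$ if it belongs to one of the closed sets, and at most $n$ otherwise. Thus $\Delta\le n/2+2N+n/q$, which is the first claim.

Now consider any execution on a mixing graph. Put $k=N/q$, $N'=N-2k$ and $h=(q-2)N'$. For $\sigma>0$, let $n_l(\sigma)$ be the current number of vertices in layer $l$ with timestamp at least $\sigma$. By (1) and mixing, at all times

$$n_l(\sigma)\ge k\ \Longrightarrow\ n_{l'}(\sigma)>N-k\quad\text{for all }l'<l. \tag{13}$$

Call a job in a layer $l<q$ *useful for $\sigma$* if it raises $n_l(\sigma)$ to a value in $\{k+1,\dots,N-k\}$. Such a job starts no earlier than $\sigma$. By (13), it also starts after all jobs useful for $\sigma$ in earlier layers have ended.

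Let $\hat s(y)$ be the $k$th largest timestamp in the last layer at time $y$. Fix a horizon $t$ and put $H=\hat s(t)$. For $0<\sigma\le H$, let $\sigma+D(\sigma)$ be the first time at which $\hat s\ge\sigma$. By (13), exactly $N'$ jobs useful for $\sigma$ have ended by that time in each layer $l<q$.

Consider a job $j$ in layer $l<q$ that starts at $t_j$. Let $I_j$ be the set of $\sigma\in(0,H]$ for which it is useful, and put $c_j=t_j-(l-1)N'$. For $\sigma\in I_j$, counting useful jobs in earlier and later layers gives

$$\sigma\le c_j,\qquad \sigma+D(\sigma)\ge t_j+(q-1-l)N'=c_j+h.$$

Therefore

$$\int_{I_j}(D(\sigma)-h)\,d\sigma\ge\int_{I_j}(c_j-\sigma)\,d\sigma\ge\tfrac12|I_j|^2.$$

Each $\sigma\in(0,H]$ lies in exactly $h'=(q-1)N'$ of the sets $I_j$, and at most $t$ of these sets are nonempty. Summing over $j$ and applying Cauchy–Schwarz gives

$$h'\int_0^H(D(\sigma)-h)\,d\sigma\ge\frac{(h'H)^2}{2t}.$$

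Put $e=t-H$. Using the identity (2) for $\hat s$, and $h'\ge h$,

$$\int_0^t(y-\hat s(y))\,dy\ge hH+\frac{hH^2}{2t}+\frac{e^2}2\ge\frac32ht-2he+\frac{e^2}2\ge\frac32ht-2h^2. \tag{14}$$

At time $y$, more than $N-k$ vertices of the last layer have age at least $y-\hat s(y)$. Since $h=(1-2/q)^2n$, letting $t\to\infty$ proves the second claim. ∎

*Proof of Theorem 3.* The ratio of the two bounds in Lemma 5 tends to 3 as $q\to\infty$. Apply Lemma 4 with $q$ large. ∎

*Remark 2:* Inequality (14) holds on every sample path and at every horizon. Under SSEH and $\mathrm{NP}\ne\mathrm{RP}$, it therefore also rules out a polynomial-time scheduler, even a randomized and age-aware one, whose expected average age is at most $(3-\varepsilon)\Delta^*$ over a given polynomial horizon $t\ge n^2$. Simulating such a scheduler would distinguish split graphs from mixing graphs.

## VI. Numerical Evaluation

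Suppose the graph forms a single block and the computation times are identically distributed with mean 1. Then $S=n$, $C=n/2$ and $r_v=r=(1+\mathrm{Var}[T])/2$. The assignment of Theorem 2(a) has utilization $U=n/(2\Lambda)$, and (5) equals $2\Lambda+n/2$. By Lemma 2, every policy that never waits has age at least $n/2+r$.

The table evaluates these formulas for $n=100$.

| $\mathrm{Var}[T]$ | Lower bound $\Lambda$ | Utilization $U$ | Timetable age, at most | Any zero-wait policy, at least |
|---|---|---|---|---|
| 0 | 50.4 | 0.99 | 151.0 | 50.5 |
| 1 | 50.9 | 0.98 | 152.0 | 51.0 |
| $10^2$ | 81.1 | 0.62 | 212.3 | 100.5 |
| $10^4$ | 525.6 | 0.10 | 1101.3 | 5050.5 |

The optimal age grows like the standard deviation of $T$, while the age of every zero-wait policy grows at least linearly in the variance. By (3), Lemma 2 and Theorem 2(a), the same holds on any fixed graph. Thus the benefit of laziness observed in [1] extends to every such network.

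Both ends of the interval $[\Lambda,3\Lambda]$ are approached, without any complexity assumption. With unit times, every single-block graph has $n/2\le\Lambda\le(n+1)/2$. On $n$ isolated vertices of equal weight, round robin achieves $n/2+1$. The layered graph with all edges between consecutive layers, weighted as in Lemma 5, is a single block and is mixing. Its ratio $\Delta^*/\Lambda$ tends to 3 as $q\to\infty$.

## VII. Conclusion

For max-age computations on a shared processor with identically distributed computation times, a square-root law over Sidney blocks determines the minimum age within a factor of 3. An age-blind lazy policy attains this factor, and under SSEH any better approximation is NP-hard.

For unrelated distributions, the conditional threshold lies between 3 and 3.24, and we have not determined it. The best factors for uncontrolled publishers and for several processors also remain open.

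## Appendix

### A. Proof of Lemma 2

Let $N_v(t)$ count the jobs of $v$ started before $t$. Comparison with a renewal process gives $\mathrm EN_v(t)=O(t)$. By (1) and our assumption on the weights, $\mathrm E\int_0^tz_v=O(t)$ for every $v$. Choose a sequence $t\to\infty$ along which

$$\frac1t\,\mathrm E\int_0^tz_v\to A_v,\qquad \frac1t\,\mathrm EN_v(t)\to f_v.$$

Then $A$ is monotone and $\sum_vw_vA_v\le\Delta(\pi)$.

The age $z_v$ is at least the time since $v$ last started a job, or since time 0 if it has not. Hence $\int_0^tz_v\ge t^2/(2N_v(t)+2)$, and Jensen's inequality gives $2A_vf_v\ge1$.

Let $O_t$ be the remaining duration at time $t$ of a job started before $t$, or zero if none is running. For every $K$, Wald's identity gives

$$\mathrm EO_t^2\le K^2+\sum_v\mathrm EN_v(t)\,\mathrm E[T_v^2;\,T_v>K].$$

Thus $\mathrm EO_t^2=o(t)$. Also $\sum_vp_v\mathrm EN_v(t)\le t+\mathrm EO_t$, with equality if the policy never waits. This proves both claims about $\sum_vp_vf_v$. Moreover,

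$$\mathrm E\int_0^tO_\sigma\,d\sigma=\sum_vp_vr_v\,\mathrm EN_v(t)-\tfrac12\mathrm EO_t^2. \tag{15}$$

For a given horizon $t$, modify the policy from time $t$ on: finish the current job, and then run every vertex once in topological order. This takes a time $\Gamma$ with $\mathrm E\Gamma^2=o(t)$. By (2), the modified policy satisfies

$$\int_0^tD_v(\sigma)\,d\sigma\le\int_0^tz_v+\Gamma z_v(t). \tag{16}$$

Age grows at most at unit rate, so $z_v(t)^2\le2\int_0^tz_v$. Cauchy–Schwarz then gives $\mathrm E[\Gamma z_v(t)]=o(t)$.

Fix $\sigma\in(0,t]$, and let $J_u$ be the first job of $u$ started at or after $\sigma$. Write $u\preceq v$ if $J_u$ starts no later than $J_v$. Then $D_v(\sigma)$ is at least $O_\sigma$ plus the durations of all $J_u$ with $u\preceq v$. The event $u\preceq v$ is determined when $J_u$ starts, so it is independent of the duration of $J_u$. Therefore

$$\mathrm ED_v(\sigma)\ge\mathrm EO_\sigma+\sum_up_u\Pr[u\preceq v].$$

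Average over $v$ with the weights $w'_v=d_{b(v)}p_v$, which sum to one. Since $\Pr[u\preceq v]+\Pr[v\preceq u]\ge1$,

$$\sum_vw_v'\,\mathrm ED_v(\sigma)\ge\mathrm EO_\sigma+\frac12\sum_{u,v}p_up_v\min(d_{b(u)},d_{b(v)})=\mathrm EO_\sigma+C.$$

Integrate over $\sigma$, apply (15) and (16), and pass to the limit. This gives $\sum_vw'_vA_v\ge C+\sum_vp_vr_vf_v$. Lemma 1 gives $\sum_vw_vA_v\ge\sum_vw_v'A_v$, which completes the proof. ∎

### B. Proof of Lemma 4

Notation in this subsection is local.

**Tools.** Give $\Omega=\{0,\dots,Q-1\}$ the uniform measure. For $f:\Omega^R\to[0,1]$, let $\mathrm{Inf}_i^{\le k}(f)$ be the squared norm of the part of its orthogonal expansion that involves coordinate $i$ and has degree at most $k$. This quantity lies in $[0,1]$ and is convex in $f$. Its sum over $i$ is at most $k$ [30, Prop. 3.8].

We use two published results.

*Fact 1* ("It Ain't Over Till It's Over," [30, Thm. 4.9]). For every $Q\ge2$ and $\epsilon,\mu,\gamma\in(0,1)$, there are $\theta,\tau>0$ and $k$, independent of $R$, with the following property. Suppose $f:\Omega^R\to[0,1]$ has $\mathrm Ef\ge\mu$ and $\max_i\mathrm{Inf}_i^{\le k}(f)\le\tau$. Let $x$ be uniform, and let $D$ contain each coordinate independently with probability $\epsilon$. With probability at least $1-\gamma$, the mean of $f$ over the points that agree with $x$ outside $D$ is at least $\theta$.

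The case $\mathrm Ef>\mu$ follows from the case of equality by scaling $f$ down.

*Fact 2* ([31]). For independent pairs $(X_i,Y_i)$, the maximal correlation between the vectors $X$ and $Y$ equals the largest maximal correlation of a single pair.

**Parameters.** Put $Q=20q^4$ and $J_q=1$. For $l=q,q-1,\dots,2$, in this order:

1. Set $\epsilon_l=1/(4Qq^2J_l)$.
2. Obtain $\theta_l,\tau_l,k_l$ from Fact 1 with $\epsilon=\epsilon_l$, $\mu=1/(2q)$ and $\gamma=1/(5q)$.
3. Choose an integer $K_l$ with $(1-\theta_l)^{K_l}\le1/(5q)$, and set $J_{l-1}=J_lK_l$.

Then set $\tau=\min_l\tau_l$, $k=\max_lk_l$, and

$$\nu=\frac1{16Qq^2J_1},\qquad M=\Big\lceil\frac{2k}{\nu\tau}\Big\rceil,\qquad \eta=\min\Big\{\nu,\ \frac{\tau}{180\,qQM^2}\Big\}.$$

Let $\delta$ be given by SSEH for this $\eta$. Put $R=\lceil Q/\delta\rceil$, so that $Q\le R\delta\le2Q$. All these numbers depend only on $q$.

Let the input graph have vertex set $W$. We may assume that $\delta|W|$ is an integer and is at least 2.

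**Construction.** A *point* is a pair $(A,x)\in W^R\times\Omega^R$. Call the symbols $0,\dots,q-1$ *live*; their total probability is $\beta=q/Q$. For $D\subseteq[R]$, a *$D$-move* from $(A,x)$ has four steps.

1. Resample $x_i$ uniformly for each $i\in D$, obtaining $x'$.
2. Independently for each $i$, let $B_i$ be a random neighbor of $A_i$, and with probability $\nu$ replace it by a uniform vertex.
3. Resample $B_i$ uniformly wherever $x'_i$ is not live, obtaining $B'$.
4. Permute the $R$ pairs $(B'_i,x'_i)$ uniformly at random.

For every $D$, this move preserves the uniform distribution on points.

A level-1 *object* is a point, which is also its root. To generate a level-$l$ object with a given root, draw one set $D$ that contains each coordinate independently with probability $\epsilon_l$. Make $K_l$ independent $D$-moves from the root. From each resulting point, independently generate a level-$(l-1)$ object with that root. The level-$l$ object consists of its root and these $K_l$ *parts*.

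A uniform root gives a distribution on the objects of each level. There are polynomially many objects, and their probabilities have a common denominator $N$ of polynomial size. We take $N$ divisible by $q$.

Layer $l$ contains $N\Pr[o]$ copies of each level-$l$ object $o$. Every copy of every part of $o$ is a parent of every copy of $o$. This graph can be built in polynomial time.

**A non-expanding set gives a split graph.** Suppose $S\subseteq W$ has measure $\delta$ and expansion at most $\eta$. Color each point by

$$\sum_{i:\ A_i\in S,\ x_i\text{ live}}x_i\pmod q.$$

The sum is empty with probability $(1-\beta\delta)^R\le e^{-q}\le1/q$, and it is uniform otherwise. So each color has probability at most $2/q$.

A $D$-move preserves the color unless one of two events occurs.

- Some $i\in D$ has $A_i\in S$. At level $l$, this has probability at most $R\delta\epsilon_l\le2Q\epsilon_l$. It is a single event shared by all $K_l$ moves.
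- For some $i$, exactly one of $A_i$ and $B_i$ lies in $S$. This has probability at most $2R\delta(\eta+\nu)\le8Q\nu$ per move.

Call an object *pure* if all roots nested within it have the color of its own root. A level-$q$ object contains $J_l$ objects of level $l$, each with a uniformly distributed root. It is therefore impure with probability at most

$$\sum_{l=2}^q\big(2Q\epsilon_lJ_l+8Q\nu J_{l-1}\big)\le\frac1q.$$

The copies of pure objects of one color form a closed set with at most $2N/q$ vertices per layer. These $q$ sets show that the graph is split.

**Small-set expansion gives a mixing graph.** Suppose every set of measure $\delta$ has expansion at least $1-\eta$. Fix a set $X$ of $N/q$ vertices in layer $l-1$.

For a point $z$, let $g(z)$ be the probability that a level-$(l-1)$ object rooted at $z$ has a copy in $X$. Then $\mathrm Eg\ge1/q$. Let $F(B,x')$ be the mean of $g$ over steps 3 and 4, and let $f_A(x')$ be the mean of $F(B,x')$ over step 2. The function $F$ is invariant under simultaneous permutations of $B$ and $x'$. We show that $f_A$ satisfies the hypotheses of Fact 1 for most $A$.

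*Means.* Take $B$ and $x'$ uniform. The pair $(B_i',x_i')$ reveals $B_i$ if $x'_i$ is live and carries no information about it otherwise. Its maximal correlation with $B_i$ is thus $\sqrt\beta$. By Fact 2, the variance of $\mathrm E_{x'}F(B,x')$ is at most $\beta$. The same bound holds for its conditional mean given $A$, which is $\mathrm E_{x'}f_A$. Chebyshev's inequality gives

$$\Pr_A\Big[\mathrm E_{x'}f_A<\frac1{2q}\Big]\le4q^2\beta=\frac1{5q}. \tag{17}$$

*Influences.* Fix $i$ and all $A_j$ with $j\ne i$. Let $\varphi(y)\in[0,1]$ be the mean of $\mathrm{Inf}_i^{\le k}(F(B,\cdot))$ when the neighbor chosen for coordinate $i$ in step 2 is $y$. By convexity, $\mathrm{Inf}^{\le k}_i(f_A)$ is at most the average of $\varphi$ over the neighbors of $A_i$.

Let $y$ be uniform, and condition on the set $J$ of other coordinates replaced in step 2. The coordinates in $J\cup\{i\}$ are exchangeable, so their mean influences are equal, and each is at most $k/(|J|+1)$. Since $|J|$ is binomial with parameters $R-1$ and $\nu$,

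$$\mathrm E_y\varphi(y)\le\frac k{\nu R}\le\frac{k\delta}\nu.$$

Let $Y=\{\varphi>\tau/2\}$, and let $Z$ be the set of vertices whose neighbor average of $\varphi$ exceeds $\tau$. By Markov's inequality, both sets have measure at most $M\delta$. Each vertex of $Z$ sends at least a $\tau/2$ fraction of its edges into $Y$.

Cover each of $Y$ and $Z$ by at most $3M$ pieces of size at most $\lfloor\delta|W|/2\rfloor$. Any two pieces lie in a set of measure $\delta$, and a random directed edge has both ends in that set with probability at most $\eta\delta$. A random directed edge therefore goes from $Z$ to $Y$ with probability at most $9M^2\eta\delta$. Hence $Z$ has measure at most $18M^2\eta\delta/\tau$. A union bound over $i$ gives

$$\Pr_A\Big[\max_i\mathrm{Inf}_i^{\le k}(f_A)>\tau\Big]\le\frac{36QM^2\eta}\tau\le\frac1{5q}. \tag{18}$$

*Conclusion.* Given the root $(A,x)$ and the set $D$, the $K_l$ parts of a level-$l$ object are independent. The probability that a given part has a copy in $X$ is the mean of $f_A$ over the points that agree with $x$ outside $D$.

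By (17), (18) and Fact 1, this mean is at least $\theta_l$ except with probability $3/(5q)$. When it is at least $\theta_l$, all parts miss $X$ with probability at most $1/(5q)$. Thus at most $4N/(5q)$ vertices of layer $l$ have no parent in $X$. This is fewer than $N/q$, so the graph is mixing. ∎
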